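# One Label Ordering for Every Budget: Nested Label Selection for Multi-label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label selection trains classifiers for $k$ labels and reconstructs the other labels linearly. When $k$ is increased, all the trained classifiers can be kept only if the selected sets are nested. In this paper, we ask how good the prefixes of a single label ordering can be. Quality is measured by the ratio of the squared encoding error to that of the best rank-$k$ approximation. The efficient orderings we know of guarantee only a ratio exponential in $k$.

For every real matrix, we give a deterministic polynomial-time ordering with ratio $(k+1)^{O(\log(k+1))}$ at all $k$ simultaneously. For any $\epsilon$ given in advance, we give another whose first $(1+\epsilon)k$ labels have a ratio depending only on $\epsilon$.

We also determine what unlimited computation can achieve. Consider binary label matrices with at most $\nu$ entries and budgets up to $K$, where $\nu$ is at least a fixed power of $K$, and disregard errors that rounding removes. The best worst-case ratio is then $K\min\{K,\log\nu\}$, up to a factor $O(\log^3K)$. Nesting can thus nearly square the ratio available at a single budget. Whether a polynomial ratio with exactly $k$ labels can be reached in polynomial time remains open.

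## 1. Introduction

In applications such as document tagging and image annotation, a sample carries several labels from a very large vocabulary. Training one classifier for each of the $d$ labels is then expensive. One remedy is to learn $k\ll d$ transformed labels (Hsu et al., 2009; Tai & Lin, 2012). Another is to learn $k$ of the original labels and recover the rest from them (Balasubramanian & Lebanon, 2012). Bi & Kwok (2013) treated the second approach as a column subset selection problem (CSSP), with the aim of matching the singular value decomposition (SVD) using exactly $k$ labels.

The right $k$ is seldom known beforehand. It balances encoding error against training error, and Bi & Kwok (2013, Section 4.4) examine this balance by varying $k$. For the SVD, such a search wastes nothing, because the top $k$ singular vectors are among the top $k+1$. For label selection, the best sets of different sizes need not be nested, and every label that is dropped is a classifier trained in vain. To replace the SVD fully, label selection should return one *ordering* of the labels, every prefix of which is good.

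In this paper, we study both the construction of such orderings and their limits. All ratios below refer to squared Frobenius errors.

- **Exactly $k$ labels (Theorem 1).** One ordering, computed in deterministic polynomial time, has ratio $(k+1)^{O(\log(k+1))}$ at every $k$. The bound does not depend on the number of samples, the number of labels or the spectrum.
- **A few extra labels (Theorem 2).** For a given $\epsilon$, one such ordering has ratio $(1/\epsilon)^{O(\log(1/\epsilon))}$ at every $k$, when its first $\lfloor(1+\epsilon)k\rfloor$ labels are used.
- **The price of nesting (Theorem 3).** For binary matrices with at most $\nu\ge K^{\Theta(1)}$ entries, the optimal ratio over budgets $1,\dots,K$ is $K\min\{K,\log\nu\}$, up to a factor $O(\log^3K)$ and errors that rounding removes. In particular, there are label matrices (with exponentially many samples) on which every ordering has ratio $K^{2-o(1)}$ at some budget. Each budget alone admits ratio $K+1$.

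Section 2 reviews earlier work and states the results we cite. Section 3 develops the two algorithms. Section 4 proves the bounds on the price of nesting, and Section 5 concludes.

**Notation:** The label matrix is $\mathbf Y\in\mathbb R^{n\times d}$, with rank $\rho\ge1$. It is assumed binary only where this is stated. Its $i$th column is $\mathbf Y_{(i)}$, and $\mathbf Y_C$ consists of the columns in $C$. Its best rank-$k$ approximation is $\mathbf Y_k$. We write

$$\mathbf E^k=\mathbf Y-\mathbf Y_k,\qquad \tau_k=\|\mathbf E^k\|_F^2,\qquad \mathcal E(C)=\|\mathbf Y-\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y\|_F^2 .$$

Note that $\mathcal E(C)$ cannot increase when $C$ grows. The span of the top $\min\{k,\rho\}$ right singular vectors is $\mathcal V_k$. The first $k$ labels of an ordering form $C_k$ (all labels if $k>d$). Running times count real arithmetic operations after one SVD.

## 2. Related Work

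### 2.1. Label Transformation

Hsu et al. (2009) compress the label vector by a random projection. The *principal label space transformation* (PLST) of Tai & Lin (2012) projects it onto $\mathcal V_k$ instead. PLST has encoding error $\tau_k$ and is nested in $k$, so it is our benchmark.

### 2.2. Label Selection

Balasubramanian & Lebanon (2012) select labels by group-sparse regression. Bi & Kwok (2013) sample by rank-$k$ leverage scores until $k$ different labels appear. The scores depend on $k$, so this procedure is not nested.

Bi & Kwok also state a constant ratio with exactly $k$ labels, and a decoder of norm one. We use neither statement. For general matrices, the ratio $k+1$ cannot be improved (Deshpande et al., 2006). Moreover, $\|\mathbf Y_C^\dagger\mathbf Y\|_2=\sqrt d$ when all columns are equal and $|C|=1$.

### 2.3. Column Subset Selection Problem (CSSP)

For a single $k$, volume sampling attains the ratio $k+1$ (Deshpande et al., 2006). The standard nested methods have much weaker guarantees. Column-pivoted QR can be exponentially bad (Kahan, 1966; Gu & Eisenstat, 1996), and the bound for random pivoting with exactly $k$ columns is $2^k$ (Chen et al., 2025).

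Selection in stages has been studied for Gaussian elimination (Khabou et al., 2013) and, through conditional determinantal sampling, for the CSSP (Grigori & Xue, 2026). Multiplying guarantees stage by stage gives a bound exponential in the number of stages.

On the existence side, determinantal distributions admit monotone couplings (Lyons, 2003; Borcea et al., 2009), although the proofs give no efficient sampler. In a closely related result, Shah & Urschel (2026) show that every matrix has a row order with polynomial growth in Gaussian elimination.

We use the following four results. Here $\Omega$ is a finite set. *Volume sampling of size $r$* draws an $r$-set $C$ with probability proportional to $\det(\mathbf Y_C^T\mathbf Y_C)$.

**Fact 1** (Awerbuch & Kleinberg, 2008). *For a subspace $F\subseteq\mathbb R^\Omega$ of dimension $c$, one can find in deterministic polynomial time a $c$-set $T\subseteq\Omega$ and coefficients $\beta_{it}\in[-2,2]$ such that $f(i)=\sum_{t\in T}\beta_{it}f(t)$ for all $f\in F$ and $i\in\Omega$.*

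**Fact 2** (Boutsidis et al., 2014, extending Batson et al., 2012). *Let $F,U\subseteq\mathbb R^\Omega$ have dimensions $c,\ell$, and let $r>c$ be an integer. One can find in deterministic polynomial time weights $s_i\ge0$, at most $r$ of them nonzero, such that for all $f\in F$ and $u\in U$,*

$$\sum_i s_if(i)^2\ge\big(1-\sqrt{c/r}\big)^2\|f\|_2^2,\qquad \sum_i s_iu(i)^2\le\big(1+\sqrt{\ell/r}\big)^2\|u\|_2^2 .$$

**Fact 3** (Guruswami & Sinop, 2012). *For $k\le r\le\rho$, volume sampling of size $r$ satisfies $\mathbb E\,\mathcal E(C)\le\frac{r+1}{r+1-k}\tau_k$.*

**Fact 4** (Borcea et al., 2009). *For $r<\rho$, volume samples $C$ and $C'$ of sizes $r$ and $r+1$ can be coupled so that $C\subset C'$.*

Fact 4 is their stochastic domination theorem for consecutive levels of a strongly Rayleigh measure, applied to the measure proportional to $\det(\mathbf Y_C^T\mathbf Y_C)$.

## 3. Proposed Algorithm

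A greedy method commits to its first label before it considers the second, so its losses can compound $k$ times. We instead visit the budgets along a binary search tree. After a set is chosen for a middle budget, smaller budgets are served from inside it and larger budgets by extending it. Each budget then pays only for its ancestors in the tree.

We first reduce the CSSP to a question about the spaces $\mathcal V_k$. The argument is standard (Boutsidis et al., 2014).

**Proposition 1.** *Suppose that weights $w_i>0$ satisfy $\|\mathbf x\|_2^2\le Q^2\sum_{i\in C}w_ix_i^2$ for all $\mathbf x\in\mathcal V_k$. Then there is a decoder $\mathbf D$ with $\|\mathbf D\|_2^2\le Q^2\max_{i\in C}w_i$ and*

$$\mathcal E(C)\le\|\mathbf Y-\mathbf Y_C\mathbf D\|_F^2\le\tau_k+Q^2\sum_{i\in C}w_i\|\mathbf E^k_{(i)}\|_2^2 .$$

*Proof.* Let $\mathbf V$ be an orthonormal basis of $\mathcal V_k$, and let $\mathbf S$ have columns $\sqrt{w_i}\,\mathbf e_i$ for $i\in C$. By assumption, $\mathbf V^T\mathbf S$ has full row rank and $\|(\mathbf V^T\mathbf S)^\dagger\|_2\le Q$. Take $\mathbf D=\mathrm{diag}(\sqrt{w_i})(\mathbf V^T\mathbf S)^\dagger\mathbf V^T$. Then

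$$\mathbf Y-\mathbf Y_C\mathbf D=\mathbf E^k-\mathbf E^k\mathbf S(\mathbf V^T\mathbf S)^\dagger\mathbf V^T .$$

The two terms are orthogonal because $\mathbf E^k\mathbf V=0$. The second has norm at most $Q\|\mathbf E^k\mathbf S\|_F$. □

### 3.1. Recursive Selection

The procedure has two modes. In *exact mode*, $\|f\|_T=\max_{i\in T}|f(i)|$. In *padded mode*, $\|f\|_T^2=\sum_{i\in T}f(i)^2$. A set $T\subseteq\Omega$ is *$q$-norming* for $F$ if $\|f\|_\Omega\le q\|f\|_T$ for all $f\in F$.

For a space $F$ of dimension $c$, the subroutine SELECT$(\Omega,F)$ works as follows.

- **Exact mode.** It returns the $c$-set of Fact 1, which is $2c$-norming.
- **Padded mode.** It has integer parameters $\Delta\ge1$ and $N\ge\max\{|\Omega|,\Delta\}$. It returns a $(4N/\Delta)$-norming set of at most $r=c+\Delta$ points.

For padded mode, return $\Omega$ if $r\ge|\Omega|$. Otherwise, as in Avron & Boutsidis (2013), apply Fact 2 with $U=\mathbb R^\Omega$ and return the support $T$ of the weights. Each weight is at most $4N/r$, and $1-\sqrt{c/r}\ge\Delta/(2r)$. Hence

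$$\|f\|_T^2\ge\frac{\Delta^2}{16Nr}\|f\|_\Omega^2\ge\Big(\frac{\Delta}{4N}\Big)^2\|f\|_\Omega^2 .$$

---

**Algorithm 1** NEST$(\Omega,(F_a),\mathcal T)$.

Input: a binary search tree $\mathcal T$, and subspaces $F_a\subseteq\mathbb R^\Omega$ that increase with the node $a$.

1. If $\mathcal T$ is empty, return. Otherwise let $r$ be its root.
2. $T_r\leftarrow$ SELECT$(\Omega,F_r)$.
3. Obtain $(T_a)_{a<r}$ from NEST$(T_r,(F_a|_{T_r})_{a<r},\text{left subtree})$.
4. For $a>r$, let $G_a=\{f\in F_a:\sum_{i\in T_r}f(i)g(i)=0\text{ for all }g\in F_r\}$.
5. Obtain $(T'_a)_{a>r}$ from NEST$(\Omega,(G_a)_{a>r},\text{right subtree})$.
6. Set $T_a\leftarrow T_r\cup T'_a$ for $a>r$, and return all the $T_a$.

---

**Proposition 2.** *Let $P(a)$ be the set of nodes on the path from the root to $a$, including both ends. The sets $T_a$ are nested, and $T_a$ is $q_a$-norming for $F_a$, where*

- *in exact mode, $|T_a|=\dim F_a$ and $1+q_a\le\prod_{b\in P(a)}(1+2\dim F_b)$;*
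- *in padded mode, $|T_a|\le\dim F_a+|P(a)|\Delta$ and $1+q_a\le(1+4N/\Delta)^{|P(a)|}$.*

*Proof.* We use induction on the tree. Nestedness is immediate, and so are the claims for $a=r$. Let $q$ be the constant guaranteed in step 2, and $q'$ the constant that the recursive call gives for $a$.

If $a<r$, restriction to $T_r$ is injective on $F_a$, and $\|f\|_\Omega\le q\|f\|_{T_r}\le qq'\|f\|_{T_a}$.

If $a>r$, the bilinear form in step 4 is positive definite on $F_r$, so $F_a=F_r\oplus G_a$. Write $f=g+h$ accordingly. In padded mode, $\|g\|_{T_r}\le\|f\|_{T_r}$ by orthogonality. In exact mode, $F_r|_{T_r}=\mathbb R^{T_r}$, so $h$ vanishes on $T_r$ and the same inequality holds. Therefore

$$\|g\|_\Omega\le q\|f\|_{T_r},\qquad \|h\|_\Omega\le q'\big(\|f\|_{T'_a}+\|g\|_\Omega\big).$$

Adding these gives

$$\|f\|_\Omega\le\big((1+q)(1+q')-1\big)\,\|f\|_{T_r\cup T'_a}.\tag{1}$$

Dimensions do not increase in either recursive call, so the product bounds follow. The upper bounds on $|T_a|$ follow from $\dim G_a=\dim F_a-\dim F_r$. Finally, a norming set has at least $\dim F_a$ points, which gives equality in exact mode. □

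### 3.2. Selecting Exactly $k$ Labels

Only the budgets at which $\tau_k$ has dropped appreciably need to be near the root. For an integer $L\ge1$, define the *checkpoints*

$$c_j=\min\{k\ge1:\tau_k\le2^{-j}\|\mathbf Y\|_F^2\},\qquad j=0,\dots,L.$$

Given $k\ge1$, take the largest $j\le L$ with $\tau_k\le2^{-j}\|\mathbf Y\|_F^2$. Then $c=c_j$ satisfies

$$c\le k,\qquad \tau_c\le\max\{2\tau_k,\ 2^{-L}\|\mathbf Y\|_F^2\}.\tag{2}$$

---

**Algorithm 2** Nested label selection.

1. For each label $i$, compute
$$p_i=\frac1d+\sum_{k=1}^{\rho-1}\frac{\|\mathbf E^k_{(i)}\|_2^2}{k(k+1)\tau_k}.$$
2. For $k\le\rho$, let $F_k=\{(x_i/\sqrt{p_i})_{i\le d}:\mathbf x\in\mathcal V_k\}$.
3. Start a search tree with a right-going path. Its nodes are the numbers $2^{2^j}<\rho$ for $j\ge0$, followed by $\rho$.
4. Fill each gap of this tree with a balanced tree on the checkpoints in that gap. Then fill each remaining gap with a balanced tree on the remaining budgets in $\{1,\dots,\rho\}$.
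5. Run NEST in exact mode on all the labels. Output an ordering with $C_k=T_k$ for $k\le\rho$.

---

**Theorem 1.** *For every real $\mathbf Y$, Algorithm 2 with a suitable $L=O(\log^2(2nd))$ runs in deterministic polynomial time, and*

$$\mathcal E(C_k)\le(k+1)^{O(\log(k+1))}\,\tau_k\qquad\text{for all }k\ge1.$$

*If $\mathbf Y$ is binary, the same ordering also satisfies*

$$\mathcal E(C_k)\le\max\big\{(k+1)^{O(\log\log(4nd))}\,\tau_k,\ 1/8\big\}\qquad\text{for all }k\ge1.$$

*Proof.* The algorithm makes $\rho$ calls to SELECT, and the rest is linear algebra.

Fix $k\le\rho$. Let $b$ be the smallest number of the form $2^{2^j}$ with $b\ge k$, so that $b\le(k+1)^2$. Every node of $P(k)$ is at most $b$. Since $1+2x\le x^3$ for $x\ge2$, the nodes from step 3 contribute at most $\prod_{i\le j}(2^{2^i})^3\le b^6$ to the product in Proposition 2. Hence

$$q_k\le b^{6+3h},\tag{3}$$

where $h$ is the number of other nodes in $P(k)$. We always have $h\le2\log_2b$. If $k$ is a checkpoint, we also have $h\le\lceil\log_2(L+2)\rceil$.

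Since $\sum_ip_i\le2$, every $\mathbf x\in\mathcal V_k$ satisfies

$$\|\mathbf x\|_2^2\le2\max_i\frac{x_i^2}{p_i}\le2q_k^2\sum_{i\in C_k}\frac{x_i^2}{p_i}.\tag{4}$$

The definition of $p_i$ also gives

$$\|\mathbf E^k_{(i)}\|_2^2/p_i\le k(k+1)\tau_k\qquad\text{for all }i\text{ and all }k\ge1.\tag{5}$$

Proposition 1 with $w_i=1/p_i$ now yields

$$\mathcal E(C_k)\le\big(1+2k^2(k+1)q_k^2\big)\tau_k.\tag{6}$$

Together with (3), this proves the first claim for $k\le\rho$. In particular $\mathcal E(C_\rho)=0$, which covers larger $k$.

For binary $\mathbf Y$, we have $\|\mathbf Y\|_F^2\le nd$, and the factor in (6) is at most $(d+1)^{O(\log(d+1))}$. Choose $L=O(\log^2(2nd))$ so that this factor times $2^{-L}nd$ is at most $1/8$. Apply (6) at the checkpoint $c$ of (2), where $h=O(\log\log(4nd))$, and use $\mathcal E(C_k)\le\mathcal E(C_c)$. □

#### 3.2.1. Comparison with Other Methods

Table 1 compares the guarantees. It includes the results of Sections 3.3 and 4.

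*Table 1. Ratio of the squared encoding error to $\tau_k$.*

| method | labels used | nested | polynomial time | ratio |
|---|---|---|---|---|
| volume sampling | $k$ | no | yes | $k+1$ (expected) |
| column-pivoted QR | $k$ | yes | yes | exponential in $k$ |
| random pivoting | $k$ | yes | yes | $2^k$ (expected) |
| Theorem 1 | $k$ | yes | yes | $(k+1)^{O(\log(k+1))}$ |
| Theorem 2 | $(1+\epsilon)k$ | yes | yes | $(1/\epsilon)^{O(\log(1/\epsilon))}$ |
| best ordering, worst $k\le K$ | $k$ | yes | unknown | $K^{2-o(1)}$ (tight) |

### 3.3. A Constant Ratio with a Few Extra Labels

With a small surplus of labels, the ratio no longer depends on $k$. We select *anchor* sets independently at widely spaced budgets, and use padded mode to fill in the budgets between consecutive anchors. Because the anchors are independent, losses do not accumulate from one interval to the next.

**Theorem 2.** *For every real $\mathbf Y$ and every $\epsilon\in(0,1/2]$, one can compute in deterministic time $\mathrm{poly}(n,d,1/\epsilon)$ an ordering such that*

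$$\mathcal E\big(C_{\lfloor(1+\epsilon)k\rfloor}\big)\le(1/\epsilon)^{O(\log(1/\epsilon))}\,\tau_k\qquad\text{for all }k\ge1.$$

*Proof.* Let $M=\max\{16,\lceil3/\epsilon\rceil\}$, $\Delta_j=M^j$ and $b_j=M^{j+2}$. The ordering starts with the first $b_0$ labels of Algorithm 2. Theorem 1 then covers all $k\le b_0$, and all $k$ if $\rho\le b_0$.

Otherwise, let $J$ be the first index with $b_J\ge\rho$. For $j<J$, the *grid* of interval $j$ consists of the budgets $b_j+t\Delta_j\le b_{j+1}$ with $t\ge1$. It has fewer than $M^3$ points.

*Anchors.* For $0\le j\le J$, we construct weights $w^j$ supported on a set $A_j$ of at most $b_j+\Delta_j$ labels. Write $\|\mathbf x\|_{w}^2=\sum_iw_ix_i^2$. The weights will have three properties:

- (i) $\|\mathbf x\|_2^2\le\|\mathbf x\|_{w^j}^2$ on $\mathcal V_{b_j}$.
- (ii) If $j\ge1$, then $\|\mathbf x\|_{w^j}^2\le64M^4\|\mathbf x\|_2^2$ on $\mathcal V_{b_j}$.
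- (iii) $\sum_iw_i^j\|\mathbf E^k_{(i)}\|_2^2\le M^{O(\log M)}\tau_k$ for every grid point $k$ of intervals $j-1$ and $j$.

For $j=0$, take $A_0=C_{b_0}$ and $w_i^0=2q_{b_0}^2/p_i$ on $A_0$. Properties (i) and (iii) follow from (3)–(5).

For $j\ge1$, define $\mathbf u\in\mathbb R^d$ by $u_i^2=\sum_k\|\mathbf E^k_{(i)}\|_2^2/\tau_k$, where the sum runs over the grid points in (iii) with $\tau_k>0$. Then $\|\mathbf u\|_2^2\le2M^3$. Apply Fact 2 with

$$F=\mathcal V_{b_j},\qquad U=F+\mathrm{span}(\mathbf u),\qquad r=b_j+\Delta_j.$$

The lower constant is at least $1/(16M^4)$. The upper constant is at most $4$, since $\dim U\le r$. Multiplying the weights by $16M^4$ gives (i) and (ii). It also gives $\|\mathbf u\|_{w^j}^2\le128M^7$, which implies (iii).

Put $\bar A_j=A_0\cup\dots\cup A_j$. Summing the geometric series,

$$|\bar A_j|\le(1+M^{-2})\frac{M}{M-1}\,b_j\le(1+2/M)\,b_j .$$

*Filling interval $j$.* Let $\Omega=A_j\cup A_{j+1}$ and $w=w^j+w^{j+1}$. For $t\ge0$, let

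$$F_t=\{(\sqrt{w_i}\,x_i)_{i\in\Omega}:\mathbf x\in\mathcal V_{b_j+t\Delta_j}\}.$$

By (i) for $j$ and (ii) for $j+1$, we have $\|\mathbf x\|_w^2\le(1+64M^4)\|\mathbf x\|_{w^j}^2$ on $\mathcal V_{b_j}$. So $A_j$ is $9M^2$-norming for $F_0$ in padded mode.

Run steps 4–6 of Algorithm 1 with root space $F_0$ and root set $A_j$. Use a balanced tree on the grid, with $\Delta=\Delta_j$ and $N=4M^3\Delta_j\ge|\Omega|$. Paths in this tree have at most $h=\lceil3\log_2M\rceil\le M-1$ nodes. Proposition 2 and (1) give nested sets $T'_t\subseteq\Omega$ with $|T'_t|\le(t+h)\Delta_j$, such that $A_j\cup T'_t$ is $Q$-norming for $F_t$, where

$$Q=(1+9M^2)(1+16M^3)^h=M^{O(\log M)}.$$

Let $k'=b_j+t\Delta_j$. By (i) for $j+1$, every $\mathbf x\in\mathcal V_{k'}$ satisfies

$$\|\mathbf x\|_2^2\le\|\mathbf x\|_w^2\le Q^2\sum_{i\in A_j\cup T'_t}w_ix_i^2 .$$

Proposition 1 and (iii) therefore give $\mathcal E(\bar A_j\cup T'_t)\le M^{O(\log M)}\tau_{k'}$.

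*The ordering.* The sets $\bar A_j\cup T'_t$ increase with $t$ and lie inside $\bar A_{j+1}$. Over all intervals they form one chain, which we refine to an ordering.

Given $b_j<k\le b_{j+1}$, let $k'$ be the first grid point with $k'\ge k$. Then $\tau_{k'}\le\tau_k$, and the set for $k'$ has size at most

$$k+2b_j/M+(h+1)\Delta_j\le k+3b_j/M\le(1+\epsilon)k.$$

This proves the claim for $k\le b_J$. At $k=b_J$ the error is zero, which covers larger $k$. □

For example, taking $\epsilon=2^{-\sqrt{\log_2K}}$ gives a ratio polynomial in $K$, with a fraction of extra labels that tends to zero as $K$ grows.

### 3.4. Prediction and Error Analysis

Let $\mathbf Y$ be binary. Classifiers are trained in the order given by Algorithm 2, and training may stop at any $k\le\rho$. Let $\mathbf H$ contain their outputs on the training samples, and let $\mathbf D$ be the decoder of Proposition 1. We predict $\hat{\mathbf Y}=\mathrm{round}(\mathbf H\mathbf D)$, rounding each entry to 0 or 1. When $k$ grows, only the decoder has to be recomputed for the classifiers already trained.

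**Corollary 1.** *For all $k\le\rho$ and all $\mathbf H$,*

$$\frac1{\sqrt n}\|\hat{\mathbf Y}-\mathbf Y\|_F\le\frac{(k+1)^{O(\log(k+1))}}{\sqrt n}\Big(\sqrt d\,\|\mathbf H-\mathbf Y_{C_k}\|_F+\|\mathbf Y-\mathbf Y_k\|_F\Big).$$

*Proof.* As in Tai & Lin (2012) and Bi & Kwok (2013), a wrongly rounded entry has error at least $1/2$ before rounding. Hence

$$\|\hat{\mathbf Y}-\mathbf Y\|_F\le2\|\mathbf D\|_2\|\mathbf H-\mathbf Y_{C_k}\|_F+2\|\mathbf Y-\mathbf Y_{C_k}\mathbf D\|_F.$$

Now use Proposition 1 with (3)–(5) and $1/p_i\le d$. □

The same rounding argument explains the term $1/8$ in Theorem 1. If $\mathcal E(C)\le1/8$, then rounding $\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y$ recovers $\mathbf Y$ exactly.

### 3.5. Kernel Extension

Both algorithms use $\mathbf Y$ only through $\mathbf G=\mathbf Y^T\mathbf Y$. Indeed, $\mathcal V_k$ is a leading eigenspace of $\mathbf G$, and $\|\mathbf E^k_{(i)}\|_2^2=(\mathbf G-\mathbf G_k)_{ii}$. Thus Theorem 2 and the first claim of Theorem 1 hold for any positive semidefinite kernel matrix, with

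$$\mathcal E(C)=\mathrm{tr}\big(\mathbf G-\mathbf G_{:,C}\mathbf G_{C,C}^\dagger\mathbf G_{C,:}\big).$$

## 4. The Price of Nesting

In this section, we ignore running time and ask how good the best ordering is. Let $R(K,\nu)$ be the smallest $R$ with the following property: every binary $\mathbf Y$ with $nd\le\nu$ has an ordering such that

$$\mathcal E(C_k)\le\max\{R\,\tau_k,\ 1/8\}\qquad\text{for all }1\le k\le K.$$

If the sets did not have to be nested, $R=K+1$ would suffice for every $\nu$.

**Theorem 3.** *There are absolute constants $\gamma_1,\gamma_2,\gamma_3>0$ such that, whenever $K\ge\gamma_3$ and $\nu\ge K^{\gamma_3}$,*

$$\gamma_1\,\frac{K\min\{K,\log\nu\}}{\log^3K}\ \le\ R(K,\nu)\ \le\ \gamma_2\,K\min\{K,\log\nu\}.$$

### 4.1. Upper Bound

This direction follows quickly from the cited facts.

**Proposition 3.** *For every real $\mathbf Y$, there is a random ordering with $\mathbb E\,\mathcal E(C_r)\le\frac{r+1}{r+1-k}\tau_k$ for all $k\le r$. Consequently, for every finite set $\mathcal K$ of budgets, some ordering satisfies $\mathcal E(C_k)\le|\mathcal K|(k+1)\tau_k$ for all $k\in\mathcal K$.*

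*Proof.* Compose the couplings of Fact 4 into a Markov chain $C_1\subset\dots\subset C_\rho$, and extend it to an ordering. Then $\mathcal E(C_\rho)=0$, and Fact 3 gives the first claim.

For the second, the sum of $\mathcal E(C_k)/((k+1)\tau_k)$ over $k\in\mathcal K$ with $k<\rho$ has expectation at most $|\mathcal K|$. Choose an outcome at which the sum does not exceed its expectation. □

Taking $\mathcal K=\{1,\dots,K\}$ gives $R\le K(K+1)$.

Alternatively, let $\mathcal K$ be the set of checkpoints for $L=\lceil\log_2(16nd^3)\rceil$, so that $|\mathcal K|\le\min\{L+1,d\}$. With $c$ as in (2),

$$\mathcal E(C_k)\le|\mathcal K|(c+1)\max\{2\tau_k,\,2^{-L}nd\}\le\max\{2(L+1)(k+1)\tau_k,\ 1/8\}.$$

Since $L=O(\log\nu)$, the upper bound in Theorem 3 follows.

### 4.2. Lower Bound

The construction has one distinguished order $1,2,\dots,N$. Starting along this order is expensive, and so is joining it later. Every ordering must do one or the other, because it eventually selects everything. The starting cost comes from triangular growth of the kind used by Kahan (1966).

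**Proposition 4.** *Let $M\ge2$ be a power of two and $g\ge1$ an integer. Put $m=2\log_2M$, $N=2M(m+2)$ and $\theta=333gN^2M^{10}$. There is a binary $\mathbf Y$ with $d=N(g+3m+3)$ labels and $n\le d\theta^N$ samples such that every ordering has a budget $1\le k<d$ with*

$$\mathcal E(C_k)\ge\max\Big\{\frac{gM^2}{6}\,\tau_k,\ \frac12\Big\}.$$

*Proof.* Write $H=M^2=2^m$ and $[k]=\{1,\dots,k\}$.

**Step 1: a triangular system.** Split $[N]$ into $m+2$ consecutive blocks $B_1,\dots,B_{m+2}$ of size $2M$, and let $B_0=\emptyset$. For $j\in B_\beta$, define

$$\mathbf b_j=M\mathbf e_j+\sum_{s=1}^{m+2-\beta}2^{s-1}\mathbf 1_{B_{\beta+s}},\qquad \alpha_j(\mathbf x)=\frac{x_j}{M}-\frac1{M^2}\sum_{i\in B_{\beta-1}}x_i .$$

Substitution gives $\alpha_j(\mathbf b_i)=1$ if $i=j$ and $0$ otherwise. Hence $\mathbf x=\sum_j\alpha_j(\mathbf x)\mathbf b_j$ for all $\mathbf x\in\mathbb R^N$. Every nonzero entry of $\mathbf b_j$ is a power of two not exceeding $H$.

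The spaces $W_k=\mathrm{span}(\mathbf b_1,\dots,\mathbf b_k)$ have two properties.

(a) *For $1\le k<N$, some $\mathbf x\in\mathbf b_{k+1}+W_k$ has $\|\mathbf x\|_2^2\le2M^2$.*

If $k$ and $k+1$ lie in the same block, take $\mathbf x=M(\mathbf e_{k+1}-\mathbf e_k)$. If $k+1$ is the first element of $B_\beta$, take $\mathbf x=M\mathbf e_{k+1}-\frac12\mathbf 1_{B_\beta}-\frac14\mathbf 1_{B_{\beta-1}}$. In both cases the norm bound holds, $\alpha_{k+1}(\mathbf x)=1$, and $\alpha_j(\mathbf x)=0$ for $j>k+1$.

(b) *For every ordering of $[N]$, with prefixes $S_k$, there are $1\le k<N$ and $\mathbf x\in W_{k+1}$ such that*

$$\mathbf x|_{S_k}=0,\qquad \|\mathbf x\|_2\ge H,\qquad |\alpha_{k+1}(\mathbf x)|\le1,\qquad \sum_j|\alpha_j(\mathbf x)|\le3M .$$

If $S_1=\{1\}$, take $k=1$ and $\mathbf x=\mathbf b_2$, whose entries in the last block equal $H$.

Otherwise, since $S_N=[N]$, there is a $k\ge1$ with $S_k\ne[k]$ and $S_{k+1}=[k+1]$. Then $S_k=[k+1]\setminus\{i\}$ for some $i\le k$. Take

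$$\mathbf x=\sum_{j\le k+1}\alpha_j(H\mathbf e_i)\,\mathbf b_j .$$

The omitted vectors $\mathbf b_j$ vanish on $[k+1]$, so $\mathbf x$ agrees with $H\mathbf e_i$ there. Its coefficients are $M$ at $j=i$, $-1$ at no more than $2M$ other indices, and zero elsewhere. Since $i\ne k+1$, this proves (b).

**Step 2: binary encoding.** Replace each coordinate of $[N]$ by a group of labels, each of which is assigned a *value*. For every $s=0,\dots,m$, the group has two labels of value $2^s$ and one of value $-2^s$. It also has $g$ further labels of value $H$. Let $\phi:\mathbb R^d\to\mathbb R^N$ send a vector to its value-weighted sums over the groups.

Within each group, define the following binary *link rows*:

- for each positive label, the indicator of that label together with the negative label of the same magnitude;
- for each $s<m$, the indicator of the two labels of value $2^s$ together with the label of value $-2^{s+1}$.

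There are $d-N$ link rows, and all lie in $\ker\phi$. We claim that every $\mathbf z\in\ker\phi$ is a combination of link rows whose coefficients have $\ell_1$-norm at most $3H\|\mathbf z\|_1$.

To see this, fix a group and let $\mathbf n_s$ be the unit vector of its label of value $-2^s$. Then $\mathbf n_{s+1}-2\mathbf n_s$ is one triple minus two pairs. By induction, $\mathbf n_s-2^s\mathbf n_0$ has coefficient norm at most $3(2^s-1)$. So for a label $a$ of value $v_a$, the vector $\mathbf e_a+v_a\mathbf n_0$ has coefficient norm at most $3H$. On this group $\mathbf z=\sum_az_a(\mathbf e_a+v_a\mathbf n_0)$, which proves the claim.

For each $j\in[N]$, choose a binary row $\mathbf y_j$ with at most one label per group and $\phi(\mathbf y_j)=\mathbf b_j$. Put $\omega_j=\theta^{N-j}$ for $0\le j\le N$. The matrix $\mathbf Y$ contains $\omega_0$ copies of every link row and $\omega_j$ copies of $\mathbf y_j$. Let $k_0=d-N$.

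**Step 3: the SVD error is small.** Fix $1\le k<N$. The space $\phi^{-1}(W_k)$ has dimension $k_0+k$, and contains the link rows and $\mathbf y_1,\dots,\mathbf y_k$.

Any $\mathbf x\in\mathbb R^N$ has a preimage of squared norm $\|\mathbf x\|_2^2/(gH^2)$, obtained by spreading each $x_i$ evenly over the $g$ extra labels of its group. By (a), the squared distance from $\mathbf y_{k+1}$ to $\phi^{-1}(W_k)$ is therefore at most $2/(gM^2)$. The later rows have squared norm at most $N$ and total multiplicity at most $2\omega_{k+1}/\theta$. Hence

$$\tau_{k_0+k}\le\omega_{k+1}\Big(\frac2{gM^2}+\frac{2N}\theta\Big)\le\frac{3\,\omega_{k+1}}{gM^2}.\tag{7}$$

**Step 4: some prefix has a large error.** Suppose that $\hat{\mathbf x}$ vanishes on $C$ and is a combination of the distinct rows of $\mathbf Y$, with coefficients $\xi_r$ and multiplicities $\mu_r$. Dividing each coefficient evenly among the copies of its row gives a vector $\mathbf u$ with $\mathbf u^T\mathbf Y=\hat{\mathbf x}^T$ and $\mathbf u^T\mathbf Y_C=0$. Thus $\mathbf u^T(\mathbf Y-\mathbf Y_C\mathbf Y_C^\dagger\mathbf Y)=\hat{\mathbf x}^T$, and

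$$\mathcal E(C)\ge\frac{\|\hat{\mathbf x}\|_2^2}{\sum_r\xi_r^2/\mu_r}.\tag{8}$$

Fix an ordering of the labels. We show that $\mathcal E(C_{k_0+k})\ge\omega_{k+1}/2$ for some $1\le k<N$. There are two cases.

1. *Some group has two labels outside $C_{k_0+1}$.* These labels support a nonzero $\mathbf z\in\ker\phi$, and $\|\mathbf z\|_1^2\le2\|\mathbf z\|_2^2$. Step 2 and (8) give
$$\mathcal E(C_{k_0+1})\ge\frac{\omega_0}{18H^2}\ge\frac{\omega_2}2 .$$

2. *Every group has at most one label outside $C_{k_0+1}$.* Then, for every $1\le k\le N$, exactly $k$ groups lie entirely in $C_{k_0+k}$. These groups form the prefixes $S_k$ of an ordering of $[N]$. Take $k$ and $\mathbf x$ from (b).

   For each group $i\notin S_k$, put $x_i/v_a$ on its one unselected label $a$, and put zero elsewhere. The resulting vector $\hat{\mathbf x}$ vanishes on $C_{k_0+k}$ and satisfies
$$\phi(\hat{\mathbf x})=\mathbf x,\qquad \|\hat{\mathbf x}\|_2\ge\|\mathbf x\|_2/H\ge1,\qquad \|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1\le3MNH .$$
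   The vector $\mathbf z=\hat{\mathbf x}-\sum_{j\le k+1}\alpha_j(\mathbf x)\mathbf y_j$ lies in $\ker\phi$ and has $\|\mathbf z\|_1\le6MNH$. By Step 2, its link coefficients have $\ell_1$-norm at most $18MNH^2$. The denominator in (8) is therefore at most
$$\frac1{\omega_{k+1}}+\frac{9M^2+(18MNH^2)^2}{\theta\,\omega_{k+1}}\le\frac2{\omega_{k+1}} .$$

In both cases, the result follows from (7) and $\omega_{k+1}\ge1$. □

*Proof of the lower bound in Theorem 3.* Let $\lambda=\min\{K,\log_2\nu\}$, and let $\delta>0$ be a small absolute constant. Take $M$ to be the largest power of two not exceeding $\max\{2,\delta\lambda/\log^2K\}$, and take $g=\lfloor K/(2N)\rfloor$.

If $\delta\lambda/\log^2K\ge2$, then $N=O(\delta\lambda/\log K)$. For small $\delta$, this gives $g\ge3m+3$ and hence $d\le2Ng\le K$. Since $\theta\le K^{O(1)}$, it also gives $\log_2(nd)=O(N\log K)\le\log_2\nu$.

Otherwise $M=2$ and $N=16$. For large $\gamma_3$, we again have $d\le K$ and $nd\le K^{O(1)}\le\nu$.

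In both cases, Proposition 4 gives

$$R(K,\nu)\ge\frac{gM^2}6=\Omega\Big(\frac{KM}{\log K}\Big)=\Omega\Big(\frac{K\lambda}{\log^3K}\Big).\qquad\square$$

## 5. Conclusion

In this paper, we studied label selection when one ordering must serve every budget. Visiting the budgets along a search tree reduces the guarantee of efficient nested selection from exponential to quasi-polynomial in $k$. With any fixed fraction of extra labels, it gives a constant ratio.

Nesting also has a cost that no algorithm can avoid. A random ordering can match volume sampling in expectation at each budget. Yet on some binary label matrices, every ordering has a nearly quadratic ratio at one of the budgets. The number of samples governs the transition from linear to quadratic.

We have not closed the gap between Theorem 1 and Proposition 3. Orderings with a polynomial ratio at exactly $k$ labels exist, but we do not know how to find one in polynomial time. An efficient sampler for the couplings of Fact 4 would suffice.
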